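# Uniform Continuous Record Asymptotics for Change-Point Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares estimator of the break date in a regression between Itô semimartingales sampled $T$ times over a fixed span. Its distribution is approximated by that of the maximizer of a continuous record criterion evaluated on a grid with chi-squared spacings. The error vanishes uniformly over all break magnitudes, from zero to arbitrarily large, and over all amounts of trimming, including none. Stochastic volatility, leverage and jumps are allowed, and no change of time scale or inflation of the error variance is needed. Under vanishing trimming we obtain an explicit three-component limit law and a necessary and sufficient condition for consistency. We also compute the probability of exact dating and, for constant volatility, the limiting density under small breaks.

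## 1 Introduction

This paper concerns the least-squares estimator of a single break date when the span of the data is fixed and the sampling interval tends to zero. We construct one approximation to its distribution and prove that it is valid for every shift $\delta$ and every trimming at once.

The available theory treats a list of separate cases. For fixed shifts, the limit is the maximizer of a random walk that depends on the distribution of the data [Hinkley (1970), Bai (1997)]. For shrinking shifts with $\sqrt T|\delta|\to\infty$, it is the maximizer of a Wiener process with drift [Yao (1987), Bai (1997)]. Iacus and Yoshida (2012) treat both cases for a change in volatility. For shifts of order $T^{-1/2}$, it is a functional of a Brownian bridge [Elliott and Müller (2007), Jiang, Wang and Yu (2018), Baek (2020)].

Without trimming, the classical limit laws require $T|\delta|^2/\log\log T\to\infty$, and in the absence of a break the estimator escapes to the ends of the sample [Csörgő and Horváth (1997)]. For a mean shift, Verzelen et al. (2023) identify $\sqrt{2\log\log T}$ as the minimax detection threshold and obtain optimal rates for a penalized estimator.

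The closest work is Casini and Perron (2018), henceforth CP, who sought a single approximation for small and large breaks. Their Theorem 4.1 assumes continuous paths, a fixed trimming, a shift of order $T^{-1/4}$, and an error volatility of order $T^{1/4}$ near the break. It is stated after a change of time scale, and its accuracy at other break sizes is assessed by simulation.

Our main result, Theorem 4.1 below, removes these restrictions and holds uniformly. Three of its features go beyond the work above.

1. It covers the transition at which the untrimmed estimator becomes consistent. There the limit has three components, and we find their weights and shapes.
2. It covers fixed and diverging shifts with the same formula as small ones, by means of a random grid.
3. It allows jumps in the regressors, errors and volatilities, and arbitrary dependence between the volatilities and the driving noise.

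The localization of the estimator follows Bai (1997). The passage from drifting sequences to uniformity is the standard one [see Andrews, Cheng and Guggenberger (2020)].

Section 2 sets out the model, and Section 3 treats consistency. Section 4 contains the main theorems. Section 5 gives explicit formulas and a comparison with earlier approximations, and Section 6 concludes. All proofs are in the Supplement.

## 2 Model and Assumptions

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\star$ for integration against a random measure. The span is normalized to one, and $\Delta_kU=U_{k/T}-U_{(k-1)/T}$.

The regressors are $X=(Z',D')'$, with $Z\in\mathbb R^p$ and $D\in\mathbb R^q$. Thus $Z=R'X$ for $R=(I_p,0)'$. With $x_k=\Delta_kX$ and $e_k=\Delta_ke$, we observe $x_k$ and

$$y_k=x_k'\beta+x_k'R\delta\,\mathbf 1\{k>k_0\}+e_k,\qquad k=1,\dots,T.$$

The process $V=(X',e)'$ is defined on $(\Omega,\mathscr F,(\mathscr F_t),P)$. The shift $\delta$ may depend on $T$ in any way.

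**Assumption 2.1.** For a Wiener process $W$ and a Poisson measure $\mathfrak p$ with compensator $\mathfrak q=dt\otimes F(dz)$,

$$V_t=V_0+\int_0^tb_sds+\int_0^t\sigma_sdW_s+(\gamma\mathbf 1_{|\gamma|\le1})\star(\mathfrak p-\mathfrak q)_t+(\gamma\mathbf 1_{|\gamma|>1})\star\mathfrak p_t .$$

(i) $b$ is progressive and locally bounded, $\sigma$ is adapted and càdlàg, and $\gamma$ is predictable. There are stopping times increasing to infinity such that, up to the $i$-th one, $|\gamma(t,z)|\wedge1\le\Gamma_i(z)$ for a deterministic $\Gamma_i$ with $\int\Gamma_i^2dF<\infty$.

(ii) $c_t=\sigma_t\sigma_t'$ and its left limits are positive definite.

(iii) $[X,e]=0$.

Part (i) is Assumption (H) of Jacod and Protter (2012). The benchmark model of CP has $\gamma=0$ and continuous $\sigma$.

After redefining $W$, we take $\sigma$ to be the lower triangular Cholesky factor of $c$. Then $\sigma=\mathrm{diag}(\sigma_X,\sigma_e)$ and $R'\sigma_X=\sigma_ZR'$, where $\Sigma_Z=\sigma_Z\sigma_Z'$ is the spot covariance of $Z$.

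**Assumption 2.2.** $k_0=\lfloor T\lambda_0\rfloor$ with $\lambda_0\in(0,1)$. Either $c$ is a.s. continuous at $\lambda_0$, or $T$ runs through values for which $T\lambda_0$ is an integer.

The next assumption is used only when the trimming vanishes. It allows jumps of infinite variation and rough volatility.

**Assumption 2.3.** For some $r<2$, $\int\Gamma_i^rdF<\infty$ for all $i$. For some $\alpha>0$, $|c_t-c_0|+|c_{1-t}-c_{1-}|=O(t^\alpha)$ a.s. as $t\downarrow0$.

Fix $0<\bar\pi<\min(\lambda_0,1-\lambda_0)$. For an integer $n\in[p,\bar\pi T]$, let $\widehat T_b$ be the smallest minimizer of the sum of squared residuals over the dates $n\le k\le T-n$. The choice $n=p$ means no trimming.

Put

$$\theta=\sqrt T\delta,\qquad A_k=\sum_{j\le k}x_jx_j',\qquad S_k=\sqrt T\sum_{j\le k}x_je_j.$$

By partitioned regression, $\widehat T_b$ maximizes

$$Q_k=\big|H_{kk}^{-1/2}(H_{kk_0}\theta-u_k)\big|^2,\tag{2.1}$$

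where

$$H_{kl}=R'(A_{k\wedge l}-A_kA_T^{-1}A_l)R,\qquad u_k=R'(S_k-A_kA_T^{-1}S_T).$$

Generalized inverses are used where needed.

Replacing $A_k$ by $\mathscr A(t)=[X,X]_t$, and $A_T$ by $\mathscr A(1)$, turns $H_{kl}$ into a matrix $\mathscr H(s,t)$. We shall use

$$m_T^2=\theta'\mathscr H(\lambda_0,\lambda_0)\theta,\qquad \bar\sigma=\sigma_{e,0}\vee\sigma_{e,1-},\qquad L=\log(T/n),$$

and, when $n/T\to0$, $\ell=\sqrt{2\log L}$.

## 3 Consistency and Convergence Rate under Arbitrary Shifts

With a fixed trimming, the usual rate holds as soon as the break is large relative to $T^{-1/2}$.

**Proposition 3.1.** *Under Assumptions 2.1–2.2, if $n/T\to\pi_0>0$ and $|\theta|\to\infty$, then $\widehat T_b-k_0=O_p(1\vee|\delta|^{-2})$.*

When the trimming vanishes, the break has to compete with the noise at the two ends of the sample.

**Proposition 3.2.** *Under Assumptions 2.1–2.3, if $n/T\to0$, then $\widehat T_b/T\overset P\to\lambda_0$ if and only if*

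$$m_T-\bar\sigma\sqrt{2\log\log(T/n)}\overset P\to\infty .$$

*In that case the rate of Proposition 3.1 holds.*

The boundary is thus determined up to an additive constant. It involves the error volatility at the ends of the sample, not at the break.

## 4 Uniform Asymptotic Distribution under a Continuous Record

Extend the probability space so that it carries the following objects, independent of $\mathscr F$ and of each other:

- a $(p+q)$-dimensional Wiener process $B$;
- i.i.d. $\chi^2_1$ variables $g_1,g_2,\dots$;
- for each jump time $s$ of $V$, a uniform variable $\upsilon_s$ on $[0,1]$ and standard normal vectors $N_s^\pm$, which we call the marks.

Set $(\Psi_{X,s}',\Psi_{e,s})'=\sqrt{\upsilon_s}\,\sigma_{s-}N_s^-+\sqrt{1-\upsilon_s}\,\sigma_sN_s^+$ and

$$\mathscr W(t)=\int_0^t\sigma_{e,s}\sigma_{X,s}dB_s+\sum_{s\le t}\big(\Delta X_s\Psi_{e,s}+\Delta e_s\Psi_{X,s}\big).$$

Define a grid by $t_0=0$ and $t_k-t_{k-1}=\omega_kg_k/T$. Here $1/\omega_k$ is the average of the $g_j$ over the regime ($j\le k_0$ or $j>k_0$) that contains $k$. Hence $t_{k_0}=k_0/T$ and $t_T=1$.

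Let $T_b^*$ maximize (2.1) over $n\le k\le T-n$ when $(A_k,S_k)$ is replaced by $(\mathscr A(t_k),\mathscr W(t_k))$.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for every $G\in\mathscr F$,*

$$\sup_{\delta\in\mathbb R^p}\ \max_{p\le n\le\bar\pi T}\ \sup_{x\in\mathbb R}\ \Big|P(\widehat T_b\le x,\,G)-P(T_b^*\le x,\,G)\Big|\to0 .$$

*Assumption 2.3 can be dropped if the maximum is restricted to $n\ge\pi_0T$ for a fixed $\pi_0>0$.*

The event $G$ makes the approximation stable, as in CP. No normalization appears, because the Kolmogorov distance is invariant to increasing transformations. The theorem therefore resolves the estimation error on its own scale, whether that is one observation or a fraction of the sample.

We next describe the forms that the common distribution takes. Write $\xi_T\simeq\xi_T'$ if $\sup_x|P(\xi_T\le x,G)-P(\xi_T'\le x,G)|\to0$ for every $G\in\mathscr F$. Define

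$$\mathscr U(t)=R'\{\mathscr W(t)-\mathscr A(t)\mathscr A(1)^{-1}\mathscr W(1)\},$$

$$\mathscr Q_\theta(t)=\big|\mathscr H(t,t)^{-1/2}\{\mathscr H(t,\lambda_0)\theta-\mathscr U(t)\}\big|^2 .$$

Independently of everything so far, and of each other, take a two-sided Wiener process $W^*$, points $\dots<v_{-1}<v_0=0<v_1<\dots$ with i.i.d. $\chi_1^2$ spacings, a uniform variable $\mathsf U$ on $[0,1]$, and a fair coin. Let

$$\mathscr V_\delta(v)=-\delta'\Sigma_{Z,\pm}\delta\,|v|+2\sigma_{e,\pm}(\delta'\Sigma_{Z,\pm}\delta)^{1/2}W^*(v),\qquad J_\delta=\operatorname*{argmax}_{i\in\mathbb Z}\mathscr V_\delta(v_i).$$

The sign of $v$ selects the right or left limit at $\lambda_0$.

Finally, let $E_T=Te^{-L\mathsf U}$ if $\sigma_{e,0}>\sigma_{e,1-}$, and $E_T=T-Te^{-L\mathsf U}$ if $\sigma_{e,0}<\sigma_{e,1-}$. In case of equality the coin chooses between the two.

**Theorem 4.2.** *Let Assumptions 2.1–2.2 hold, and let $\tau_T$ denote either $\widehat T_b$ or $T_b^*$. The following hold along any subsequence.*

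*(i) If $n/T\to\pi_0>0$ and $\theta\to\theta^0\in\mathbb R^p$, then $\tau_T\simeq T\operatorname{argmax}_{t\in[\pi_0,1-\pi_0]}\mathscr Q_{\theta^0}(t)$.*

*(ii) If $n/T\to\pi_0>0$ and $|\theta|\to\infty$, then $\tau_T\simeq k_0+J_\delta$.*

*(iii) If $n/T\to0$ and Assumption 2.3 holds, then for every sequence of shifts*

$$\tau_T\simeq(k_0+J_\delta)\mathbf 1_{C_T}+E_T\mathbf 1_{C_T^c},\qquad C_T=\Big\{m_T-\frac{\theta'\mathscr U(\lambda_0)}{m_T}>\bar\sigma\ell\Big\},$$

*where $C_T$ is empty if $\theta=0$.*

For stationary data, part (i) reduces to the limit of Elliott and Müller (2007). Part (ii) with $\delta\to0$ reduces to that of Bai (1997). For fixed $\delta$, part (ii) shows that the limit depends on the data only through the spot covariances at the break.

Part (iii) gives a precise form to the tri-modality seen in simulations. With constant $c$ and no jumps, the central component has weight

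$$\Phi\Big(\sqrt{T\lambda_0(1-\lambda_0)\,\delta'\Sigma_Z\delta}\big/\sigma_e-\sqrt{2\log\log(T/n)}\Big),$$

and the two ends share the rest equally. If the error volatilities at the ends differ, all of the remaining mass goes to the noisier end. In both cases the logarithm of the distance to that end is uniformly distributed.

## 5 Explicit Approximations to the Finite-Sample Distribution

### 5.1 Two Formulas

The first formula concerns breaks that are not small.

**Proposition 5.1.** *Let $c$ be continuous at $\lambda_0$, and let $\rho^2=\delta'\Sigma_{Z,\lambda_0}\delta/\sigma^2_{e,\lambda_0}>0$. Then*

$$P(J_\delta=0\mid\mathscr F)=\exp\bigg\{\frac2\pi\int_0^{\pi/2}\log\Big(1-\frac{2\sin x}{\sqrt{\rho^2+4\sin^2x}}\Big)dx\bigg\}.$$

For large $\rho$, the probability of missing the date is asymptotic to $4/(\pi\rho)$. On an equally spaced grid it would be $O(e^{-\rho^2/8})$. The random grid in Theorem 4.1 therefore cannot be replaced by the sampling grid.

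The second formula concerns small breaks. Let $\varphi_m$ be the density of one half of a noncentral $\chi^2_p(m^2)$ variable. For $x<y$, let $\mathsf n(\cdot;x,y)$ be the probability density on $(0,\infty)$ with Laplace transform

$$s\mapsto{}_1F_1(s;p/2;x)\big/{}_1F_1(s;p/2;y).$$

Put $\mathsf k(v,y)=\int_0^y\varphi_0(z)\mathsf n(v;z,y)dz$.

**Proposition 5.2.** *Let $V$ be continuous with $c$ constant and nonrandom, and put $m^2=\lambda_0(1-\lambda_0)\theta^{0\prime}\Sigma_Z\theta^0/\sigma_e^2$. Use the coordinate $v=\operatorname{logit}t-\operatorname{logit}\lambda_0$, which maps $[\pi_0,1-\pi_0]$ onto an interval $[-v_-,v_+]$. For $0<v<v_+$, the maximizer in Theorem 4.2(i) has density*

$$f(v)=\int_0^\infty\frac{\mathsf k(v_+-v,y)}{y\varphi_0(y)}\int_0^y\varphi_m(x)\,\mathsf n(v;x,y)\int_{v_-}^\infty\mathsf n(s;x,y)\,ds\,dx\,dy .$$

*For $v<0$, replace $v$ by $|v|$ and exchange $v_+$ and $v_-$. For every $m$, the density tends to infinity at both trimming points.*

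Thus the outer modes persist at every $m$. Only their mass decreases to zero as $m\to\infty$.

### 5.2 Comparison with Earlier Approaches

We first find the limit of $\widehat T_b$ itself in the experiment of CP's Assumption 4.1.

**Proposition 5.3.** *Let Assumptions 2.1–2.2 hold with $c$ continuous at $\lambda_0$. Let $n/T\to\pi_0>0$ and $\delta=T^{-1/4}\delta^0\ne0$. Suppose that the errors with $k_0-l<k\le k_0+l$ are multiplied by $\bar sT^{1/4}$, where $\bar s>0$, $l\asymp T^\kappa$ and $0<\kappa<1/2$. Then $(\widehat T_b-k_0)/l$ converges in law to the arcsine distribution on $[-1,1]$.*

This limit does not depend on the break size, location or trimming. The distribution in CP's Theorem 4.1 should therefore be read as a proposed approximation, not as the limit of $\widehat T_b$ in that experiment.

That approximation is not uniformly valid. Take the setting of Proposition 5.2 with $\theta^0\neq0$ fixed, and let $\pi_0\downarrow0$. By the law of the iterated logarithm, $\mathscr Q_{\theta^0}$ is unbounded near $0$ and $1$. Its maximizer therefore concentrates near these two points. Bai's law has no atoms and does not depend on $\pi_0$. CP's law, that of the maximizer of a drifted Wiener process on a bounded interval, converges to a law without atoms.

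Hence the Kolmogorov distance from either law to the true limit has lower limit at least $1/4$ as $\pi_0\downarrow0$. For $T_b^*$, the limiting distance is zero at every $\pi_0$.

## 6 Conclusions

One continuous record distribution approximates that of the least-squares break date for all shifts and trimmings, in a general semimartingale regression. It yields the exact consistency boundary of the untrimmed estimator and the weights of its three modes. The approximation is evaluated at the true parameters. We make no claim about plug-in versions, the rate of approximation, or models with predictable regressors.

# Supplement: Mathematical Proofs

## S.1 Additional Notation

By localization we may assume that

$$V=V_0+\int b\,ds+\int\sigma\,dW+\gamma\star(\mathfrak p-\mathfrak q),$$

with $b,\sigma,\sigma^{-1}$ bounded and $|\gamma|\le\Gamma$. Here $\Gamma$ is bounded and lies in $L^2(F)$, and $\int\Gamma^rdF<\infty$ under Assumption 2.3. To arrange this, freeze $\sigma$ at its left limit at the localizing time, set $b=0$ and $\gamma=0$ afterwards, and delete jumps above a large threshold. This preserves the assumptions. It alters $V$ on an event of small probability that does not depend on $(T,\delta,n)$.

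We put $\phi(\varepsilon)^2=\int_{\Gamma\le\varepsilon}\Gamma^2dF$, and $C$ denotes a generic constant.

The two arrays $(A_k,S_k)$, the *sample array* of Section 2 and the *grid array* of Section 4, are treated together. Each has *innovations* $(\Lambda_j,\zeta_j)$:

- For the sample array, write $\sqrt T\Delta_jW=(\xi_j',\eta_j)'$ with $\eta_j$ scalar, and set $\Lambda_j=\xi_j\xi_j'$ and $\zeta_j=\xi_j\eta_j$.
- For the grid array, set $\Lambda_j=g_jI$ and $\zeta_j=\sqrt{T/\omega_j}\,(B_{t_j}-B_{t_{j-1}})$.

In both cases the innovations are i.i.d., their law is free of $T$, and all their moments are finite. Also $E\zeta_j=0$ and $E\Lambda_j=E\zeta_j\zeta_j'=I$. For each unit vector $a$,

$$(a'\Lambda_ja,\ a'\zeta_j)\overset d=(g,\sqrt g\,N),\tag{S.1}$$

where $g\sim\chi_1^2$ and $N$ is an independent standard normal.

Write $d_k=|k-k_0|/T$, $A_k^\Delta=A_{k\vee k_0}-A_{k\wedge k_0}$ and $S_k^\Delta=S_k-S_{k_0}$.

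An *anchor* is one of four positions: the right of $0$, the left or right of $k_0$, or the left of $T$. For a given anchor, $\sigma^\circ$ is the corresponding one-sided limit of $\sigma$ at $0$, $\lambda_0$ or $1$. We write $A^{(i)},S^{(i)}$ for the sums of the increments of $A,S$ over the $i$ observations adjacent to the anchor, and $\Lambda^{(i)},\zeta^{(i)}$ for the sums of their innovations. Put

$$\mathrm{err}(l)=\max_{i\le l}\Big\{l^{-1}\big|TA^{(i)}-\sigma_X^\circ\Lambda^{(i)}\sigma_X^{\circ\prime}\big|+l^{-1/2}\big|\sqrt TS^{(i)}-\sigma_e^\circ\sigma_X^\circ\zeta^{(i)}\big|\Big\}.$$

## S.2 Preliminary Lemmas

Define the bilinear form

$$\mathcal E_j(U,\tilde U)=\sqrt T\{\Delta_jU\Delta_j\tilde U'-\Delta_j[U,\tilde U]\}.$$

For the sample array, $S_k$ and $\sqrt T\{A_k-\mathscr A(k/T)\}$ are blocks of the matrix $\sum_{j\le k}\mathcal E_j(V,V)$.

Consider $l$ consecutive sampling intervals, possibly starting at a stopping time. Say that $U$ has *size* $K$ on them if it is the sum of a drift with derivative bounded by $K\sqrt{T/l}$ and a martingale whose predictable bracket has trace density at most $K^2$.

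**Lemma S.1.** *If $U,\tilde U$ have sizes $K,\tilde K$, then the maximal partial sum of the $\mathcal E_j(U,\tilde U)$ over these intervals has $L^2$ norm at most $12K\tilde K\sqrt{l/T}$.*

*Proof.* By integration by parts, $\mathcal E_j/\sqrt T$ is the integral of $(U_{s-}-U_{(j-1)/T})\,d\tilde U_s'$ over the $j$-th interval, plus the symmetric term. The integrand has $L^2$ norm at most $2K/\sqrt T$. Doob's inequality bounds the martingale contribution of the first term by $4K\tilde K\sqrt{l/T}$. Minkowski's inequality bounds its drift contribution by $2K\tilde K\sqrt{l/T}$. The second term obeys the same bounds. ∎

**Lemma S.2.** *Both arrays have the following properties.*

*(a) $(A_{\lfloor Tt\rfloor},S_{\lfloor Tt\rfloor})$ converges stably to $(\mathscr A,\mathscr W)$ in the Skorokhod topology.*

*(b) $\max_{k\neq k_0}|A_k^\Delta|/d_k=O_p(1)$, and $E\max_{|k-k_0|\ge l}|S_k^\Delta|/d_k\le C\sqrt{T/l}$ for $l\ge1$. Moreover,*

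$$\lim_{K\to\infty}\limsup_T P\big(\lambda_{\min}(A_k^\Delta)<d_k/C\text{ for some }|k-k_0|\ge K\big)=0 .$$

*(c) At each anchor, $\mathrm{err}(l)=o_p(1)$ if $l/T\to0$. Under Assumption 2.3 there is $\iota\in(0,1/4]$ such that, at the two end anchors,*

$$\max_{l\le\bar\pi T}(T/l)^\iota\,\mathrm{err}(l)=O_p(1).$$

*(d) Let $I_T$ be the set of indices within a distance $o(T)$ of the anchors, and let $\mathscr K_T$ be generated by the innovations with $j\in I_T$. For every bounded $\mathscr F$-measurable $G$ and bounded continuous $f$,*

$$\sup_{E\in\mathscr K_T}\big|\mathrm{Cov}(Gf(S_{k_0},S_T),\mathbf 1_E)\big|\to0 .$$

*Proof of (a).* For the grid array, use $\max_k|t_k-k/T|\overset P\to0$.

For the sample array we use Theorems 3.3.1 and 5.4.2 of Jacod and Protter (2012). Under their Assumption (H), the realized covariation of $V$ converges in probability to $[V,V]$, and $\sum_{j\le Tt}\mathcal E_j(V,V)$ converges stably to a process whose $(X,e)$ block is $\mathscr W$. This gives joint stable convergence of the finite-dimensional distributions.

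Lemma S.1 applies from stopping times, and the expected increment of $\mathscr A$ over a period of length $s$ following a stopping time is $O(s)$. Hence the pair satisfies Aldous's tightness criterion.

*Proof of (b).* For $s<t$ we have $\mathscr A(t)-\mathscr A(s)\ge(t-s)I/C$. Its norm is at most $C(t-s)$ plus the increment of the subordinator $\Gamma^2\star\mathfrak p$. An integrable subordinator divided by elapsed time is a reverse martingale, so its supremum is a.s. finite. Thus the two claims on $A^\Delta$ hold for the increments of $\mathscr A$ from time $k_0/T$.

For the grid array they follow from the strong law for the $g_j$. Doob's inequality also gives $E\max_{|k-k_0|\le l}|S_k^\Delta|^2\le Cl/T$. For the sample array, Lemma S.1 gives this bound for the partial sums of $\mathcal E_j(V,V)$.

Summing over the ranges $2^il\le|k-k_0|<2^{i+1}l$ proves the claim on $S^\Delta$. It also shows that, for the sample array, $A_k^\Delta$ differs from the increment of $\mathscr A$ by $O_p(l^{-1/2})d_k$, uniformly over $|k-k_0|\ge l$. This proves the remaining claims.

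*Proof of (c).* Consider the sample array, and let the $l$ observations cover $(s,s+l/T]$. For $\sqrt{l/T}\le\varepsilon\le1$, let $\Omega(l,\varepsilon)$ be the event that $|\sigma_t-\sigma^\circ|\le\varepsilon$ on $[s,s+l/T)$ and that $\mathfrak p$ has no atom with $\Gamma>\varepsilon$ in $(s,s+l/T]$.

On this event, $V$ has the same increments on the interval as $\sigma_sW+U$, where

$$dU_t=\Big(b_t-\int_{\Gamma>\varepsilon}\gamma\,dF\Big)dt+(\sigma_t-\sigma_s)\mathbf 1_{|\sigma_t-\sigma_s|\le2\varepsilon}\,dW_t+d\big\{(\gamma\mathbf 1_{\Gamma\le\varepsilon})\star(\mathfrak p-\mathfrak q)\big\}_t .$$

The drift is at most $C/\varepsilon$, so $U$ has size $C\{\varepsilon+\phi(\varepsilon)+\varepsilon^{-1}\sqrt{l/T}\}$.

The $(X,e)$ and $(X,X)$ blocks of $\sqrt T\mathcal E_j(\sigma_sW,\sigma_sW)$ are $\sigma_{e,s}\sigma_{X,s}\zeta_j$ and $\sigma_{X,s}(\Lambda_j-I)\sigma_{X,s}'$. On $\Omega(l,\varepsilon)$, the increments of $\mathscr A(t)-t\sigma_{X,s}\sigma_{X,s}'$ have expected maximum at most $C\{\varepsilon+\phi(\varepsilon)^2\}l/T$. Replacing $\sigma_s$ by $\sigma^\circ$ adds at most $C\varepsilon$ to the expected error. Bilinearity and Lemma S.1 now give

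$$E\big[\mathrm{err}(l)\mathbf 1_{\Omega(l,\varepsilon)}\big]\le C\{\varepsilon+\phi(\varepsilon)+\varepsilon^{-1}\sqrt{l/T}\}.\tag{S.2}$$

For the grid array, define $\Omega(l,\varepsilon)$ using the random interval covered by the $l$ grid cells, and add the requirement $\max_j|\omega_j-1|\le\varepsilon$. The length of this interval has mean $l/T$ and is $O_p(l/T)$ uniformly in $l$. Also $\max_j|\omega_j-1|=O_p(T^{-1/2})$.

Given $\mathscr F$ and the grid, $\mathscr W-\sigma_e^\circ\sigma_X^\circ B$ is a martingale. On $\Omega(l,\varepsilon)$, its conditional variance over the interval has expectation at most $C\{\varepsilon^2+\phi(\varepsilon)^2\}l/T$. Doob's inequality and the same bound on $\mathscr A$ give (S.2) again.

If $l/T\to0$, then $P(\Omega(l,\varepsilon))\to1$ for fixed $\varepsilon$. At $k_0$ this uses Assumption 2.2. Letting $\varepsilon\downarrow0$ proves the first claim.

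For the second, let $l$ run through the powers of two, and take $\varepsilon=(l/T)^{\min(\alpha/2,1/4)}$. An atom with $\Gamma>\varepsilon$ has probability at most $C\varepsilon^{-2}l/T\le C\sqrt{l/T}$. Together with Assumption 2.3, this shows that for small $t^*$ all the events $\Omega(l,\varepsilon)$ with $l\le t^*T$ hold with probability close to one.

Since $\phi(\varepsilon)\le C\varepsilon^{1-r/2}$, the bound (S.2) is at most $C(l/T)^{2\iota}$ for some $\iota>0$. Multiply by $(T/l)^\iota$ and sum over the powers of two. Other values of $l$ are covered by $\mathrm{err}(l)\le2\,\mathrm{err}(l')$ for $l\le l'\le2l$. For $l\ge t^*T/2$, part (a) and Doob's inequality give $\mathrm{err}(l)=O_p(1)$ uniformly.

*Proof of (d).* For the grid array, $Gf(S_{k_0},S_T)$ converges in $L^1$ to $Gf(\mathscr W(\lambda_0),\mathscr W(1))$. This variable is close in $L^1$ to its conditional expectation given $\mathscr F$, the marks, and the increments of $B$ outside a small neighborhood of $\{0,\lambda_0,1\}$. Up to an event of vanishing probability, $E$ is determined by the grid and the increments of $B$ inside that neighborhood. The two sets of variables are independent, which proves the claim.

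For the sample array, let $\mathscr O_T$ be generated by $\mathfrak p$ and the increments of $W$ outside the sampling intervals indexed by $I_T$. It is independent of $\mathscr K_T$. For a fixed bounded $G$, martingale convergence gives $E[G|\mathscr O_T]\to E[G|W,\mathfrak p]$ in $L^1$. Hence $\mathrm{Cov}(GF_T,\mathbf 1_E)\to0$ uniformly in $E$, whenever the $F_T$ are $\mathscr O_T$-measurable and uniformly bounded.

It therefore suffices to approximate $S_{k_0}$ and $S_T$ in probability, to any tolerance and for large $T$, by finite sums $\sum_iG_iF_{T,i}$. Here the $G_i$ must not depend on $T$, and the $F_{T,i}$ must be tight and $\mathscr O_T$-measurable. Indeed, the $G_i$ can then be taken finitely valued, and $Gf$ becomes a finite sum of products of the form just treated.

Write $V=V^c+V^J+V^M$, with $V^J=(\gamma\mathbf 1_{\Gamma>\varepsilon})\star\mathfrak p$ and $V^M=(\gamma\mathbf 1_{\Gamma\le\varepsilon})\star(\mathfrak p-\mathfrak q)$. By Lemma S.1, deleting $V^M$ changes the partial sums of $\mathcal E_j(V,V)$ by $O(\phi(\varepsilon))$ in $L^2$.

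With probability tending to one, the finitely many atoms of $\mathfrak p$ with $\Gamma>\varepsilon$ fall in distinct sampling intervals outside $I_T$. Then $\mathcal E_j(V^J,V^J)=0$. The cross term vanishes unless the $j$-th interval contains the time $s$ of such an atom, in which case

$$\mathcal E_j(V^c,V^J)=\sqrt T\big\{\sigma_{s-}(W_s-W_{(j-1)/T})+\sigma_s(W_{j/T}-W_s)\big\}\Delta V_s'+o_p(1).$$

This holds because $\sigma$ is càdlàg and $W$ remains a Wiener process when these times are added to $\mathscr F_0$. The right side has the required form.

Finally, let $U,\tilde U$ be continuous Itô processes, and let $\|U\|_{(4)}$ be the $L^4(P\otimes dt)$ norm of the drift and diffusion coefficients of $U$. The Burkholder inequality gives

$$E\int_0^1|U_s-U_{\lfloor Ts\rfloor/T}|^4ds\le CT^{-2}\|U\|_{(4)}^4 .$$

Integration by parts and the Cauchy–Schwarz inequality then give

$$\Big\|\sum_{j\le k}\mathcal E_j(U,\tilde U)\Big\|_2\le C\|U\|_{(4)}\|\tilde U\|_{(4)} .$$

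In $\mathcal E_j(V^c,V^c)$ we may thus replace the coefficients of $V^c$ by bounded elementary processes on a fixed partition. By Lemma S.1, dropping the indices in $I_T$ and the intervals that contain a partition point costs $o_p(1)$. What remains is a finite combination, with fixed random coefficients, of sums of $\mathcal E_j(U,U)$ over $j\notin I_T$, where $U_t=(t,W_t')'$. It has the required form. ∎

**Lemma S.3.** *Fix $\pi_0\in(0,\bar\pi]$. For both arrays, uniformly in $\theta$ and in $\pi_0T\le k\le(1-\pi_0)T$,*

$$Q_k-Q_{k_0}=-\theta'\Xi_k\theta-2\theta'R'S_k^\Delta+O_p(1)\{(1+|\theta|)d_k+|S_k^\Delta|\}.\tag{S.3}$$

*Here $\Xi_k=R'A_k^\Delta R+O_p(d_k^2)$, and*

$$\lambda_{\min}(\Xi_k)\ge\tfrac12\min\{\lambda_{\min}(A_k^\Delta),\lambda_{\min}(A_0^\Delta),\lambda_{\min}(A_T^\Delta)\}.\tag{S.4}$$

*The only property of $S$ that is needed is $\max_k|S_k|=O_p(1)$.*

*Proof.* Since $H_{kk}=R'\{A_k^{-1}+(A_T-A_k)^{-1}\}^{-1}R$, we have $H_{kk}^{-1}=O_p(1)$ uniformly. Put $P_k=H_{kk}-H_{kk_0}$ and $\Xi_k=H_{k_0k_0}-H_{k_0k}H_{kk}^{-1}H_{kk_0}$. Expanding (2.1) gives

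$$Q_k-Q_{k_0}=-\theta'\Xi_k\theta-2\theta'(u_k-u_{k_0})+2\theta'P_k'H_{kk}^{-1}u_k+u_k'H_{kk}^{-1}u_k-u_{k_0}'H_{k_0k_0}^{-1}u_{k_0},$$

$$\Xi_k=R'(A_k^\Delta-A_k^\Delta A_T^{-1}A_k^\Delta)R-P_k'H_{kk}^{-1}P_k .$$

By Lemma S.2(b), each of $P_k$, $H_{kk}-H_{k_0k_0}$ and $u_k-u_{k_0}-R'S_k^\Delta$ is $O_p(d_k)$. This proves the two expansions.

The bound (S.4) is a form of Lemma A.1 of Bai (1997). Indeed, $\theta'\Xi_k\theta$ is the minimum over $(\beta,\delta_1)$ of $\sum_jw_j'(A_j-A_{j-1})w_j$, where

$$w_j=R\theta\mathbf 1_{j>k_0}-\beta-R\delta_1\mathbf 1_{j>k}.$$

If $k<k_0$, keep only the terms with $j>k$. With $v=\beta+R\delta_1$, they sum to $v'A_k^\Delta v+(R\theta-v)'A_T^\Delta(R\theta-v)$, and $|v|^2+|R\theta-v|^2\ge|\theta|^2/2$. If $k>k_0$, keep the terms with $j\le k$ and argue in the same way. ∎

## S.3 Proofs of the Results in Sections 3 and 4

All arguments in this section apply to both arrays.

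### S.3.1 Proof of Proposition 3.1

Let $w=1\vee|\delta|^{-2}$. Then $w/T\to0$ and $\sqrt{T/w}\le|\theta|$. By Lemmas S.2(b) and S.3, for large $K$ and with probability close to one,

$$\max_{|k-k_0|\ge Kw}\frac{Q_k-Q_{k_0}}{|\theta|^2d_k}\le-\frac1C+O_p(K^{-1/2})+O_p(|\theta|^{-1}).$$

The right side is negative with probability close to one when $K$ and $T$ are large. ∎

### S.3.2 Proof of Theorem 4.2(i)

Write $\mathscr Q=\mathscr Q_{\theta^0}$. The pair $(\mathscr A,\mathscr W)$ has no fixed time of discontinuity. By Lemma S.2(a), $Q_{\lfloor Tt\rfloor}$ therefore converges stably to $\mathscr Q$ in the Skorokhod topology on compact subintervals of $(0,1)$.

Call $t$ a maximizer if $\mathscr Q(t)\vee\mathscr Q(t-)$ equals the supremum over $[\pi_0,1-\pi_0]$. By the argmax continuous mapping theorem and Pólya's theorem, it suffices to show that the maximizer is a.s. unique and has no atoms.

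*Uniqueness.* Let $M=\int\sigma_e\sigma_XdB$. Condition on $\mathscr F$, the marks and $M_1$. Then

$$\mathscr Q(t)=|\mathscr H(t,t)^{-1/2}\{f(t)-R'M_t\}|^2$$

for a fixed càdlàg function $f$. The conditional law of $M$ on $[0,1-\pi_0]$ is absolutely continuous with respect to its law given $\mathscr F$ alone. We may therefore suppose that $M$ has independent, nondegenerate Gaussian increments.

Take $s_1<s_2<s_3<s_4$, and fix the increments of $M$ outside $[s_2,s_3]$. The supremum of $\mathscr Q$ over $[s_1,s_2]$ is then fixed. The supremum over $[s_3,s_4]$ is a strongly convex function of $R'(M_{s_3}-M_{s_2})$, so its level sets are Lebesgue null. The two suprema thus differ a.s. Letting the $s_i$ range over a countable dense set that includes the endpoints proves uniqueness.

*No atoms.* Fix $x\in[\pi_0,1-\pi_0]$, and let $s\to0$ from a side on which $x+s$ stays in this interval. The increment of $\mathscr A$ is $O_p(|s|)$. By the truncation used for (S.2), the increment of $\mathscr W-M$ is $o_p(|s|^{1/2})$. Hence

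$$\mathscr Q(x+s)-\mathscr Q(x)=-2\psi'R'(M_{x+s}-M_x)+o_p(|s|^{1/2}),$$

where $\psi=\mathscr H(x,x)^{-1}\{\mathscr H(x,\lambda_0)\theta^0-\mathscr U(x)\}\neq0$ a.s.

The rescaled increments of $B$ at $x$ are asymptotically independent of any fixed random variable. So the rescaled increments of $\mathscr Q$ converge, in finite-dimensional distributions, to a nonzero random multiple of an independent Wiener process. That process a.s. takes positive values. Thus $x$ is a.s. not a maximizer. ∎

### S.3.3 Proof of Theorem 4.2(ii)

By Section S.3.1 we may restrict attention to $i=|k-k_0|\le Kw$. Put $\psi_\pm=\sigma_{X,\pm}'R\delta$, so that $|\psi_\pm|^2=\delta'\Sigma_{Z,\pm}\delta$. By (S.3) and Lemma S.2(c), uniformly on this range,

$$Q_k-Q_{k_0}=-\psi_\pm'\Lambda^{(i)}\psi_\pm\mp2\sigma_{e,\pm}\psi_\pm'\zeta^{(i)}+o_p(1\vee|\delta|^2).\tag{S.5}$$

The upper signs apply when $k>k_0$. By Lemma S.2(d), the innovations in (S.5) are asymptotically independent of $\mathscr F$. Pass to a subsequence along which $\delta/|\delta|\to a$ and $|\delta|\to\bar\delta\in[0,\infty]$.

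Suppose $\bar\delta=0$, and take $k=k_0+\lfloor v|\delta|^{-2}\rfloor$. By the law of large numbers and Donsker's theorem, (S.5) converges stably, uniformly on compacts, to $\mathscr V_a(v)$. The maximizer of $\mathscr V_a$ is unique and has no atoms [Bai (1997)], and $|\delta|^2(\tau_T-k_0)$ converges stably to it. So does $|\delta|^2J_\delta$, by Brownian scaling and $v_i/i\to1$.

Suppose $0<\bar\delta<\infty$. By (S.1), the limit of (S.5) is the two-sided random walk $\mathscr V_{\bar\delta a}(v_{k-k_0})$, whose steps have a continuous law and negative mean. Both $\tau_T-k_0$ and $J_\delta$ are integer valued and converge stably to $J_{\bar\delta a}$.

Suppose $\bar\delta=\infty$. After division by $|\delta|^2$, the limit of (S.5) is strictly negative for $k\ne k_0$. Both $\tau_T-k_0$ and $J_\delta$ then vanish with probability tending to one.

In each case $\tau_T\simeq k_0+J_\delta$. ∎

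For later use, Section S.3.1 and (S.5) also show the following when $\delta\to0$ and $|\theta|\to\infty$:

> **(S.6)** The right side of (S.3) is bounded above by $O_p(1)$ uniformly in $k$. Its absolute value is $O_p(1)$ uniformly over $|k-k_0|\le|\delta|^{-2}$.

### S.3.4 Proof of Theorem 4.2(iii)

Write $\sqrt{Q_k}=|\mu_k-\nu_k|$, with $\mu_k=H_{kk}^{-1/2}H_{kk_0}\theta$ and $\nu_k=H_{kk}^{-1/2}u_k$. Steps 1 and 2 treat the left end. They apply equally to the right end, since replacing $(A_k,S_k)$ by $(A_T-A_k,S_T-S_k)$ and reversing the order of the indices preserves $H$ and changes the sign of $u$.

*Step 1: the criterion near an end.* For $p\le k\le\bar\pi T$, put

$$\epsilon_k=k^{-\iota}+(k/T)^\iota,\qquad Y_k=k^{-1/2}|R'\zeta^{(k)}|.$$

The Marcinkiewicz–Zygmund law gives $\Lambda^{(k)}/k=I+O_p(k^{-1/4})$ uniformly. Lemma S.2(c) then gives, uniformly in $k$,

$$\frac TkH_{kk}=\sigma_Z^\circ\sigma_Z^{\circ\prime}+O_p(\epsilon_k),\qquad H_{kk_0}=O_p(k/T),$$

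$$\sqrt{T/k}\,u_k=\sigma_e^\circ\sigma_Z^\circ k^{-1/2}R'\zeta^{(k)}+O_p(\epsilon_k).$$

We also have $(k/T)H_{kk}^{-1}=O_p(1)$ uniformly. For $K\le k\le T/K$ with $K$ large, this follows from the first relation. For $k>T/K$, it follows from Lemma S.2(a). For each fixed $k\ge p$, it holds because $TH_{kk}=\sigma_Z^\circ R'\Lambda^{(k)}R\sigma_Z^{\circ\prime}+o_p(1)$ and $R'\Lambda^{(k)}R$ is a.s. nonsingular. Therefore, uniformly in $k$,

$$|\mu_k|=O_p\big(|\theta|\sqrt{k/T}\big),\qquad|\nu_k|=\sigma_e^\circ Y_k+O_p(1)\,\epsilon_k(1+Y_k).\tag{S.7}$$

Call $[ne^{\sqrt L},Te^{-\sqrt L}]$ the *left bulk*, and its mirror image the *right bulk*. By Doob's inequality, the maximum of $Y_k$ over any dyadic block has expectation at most $C$. Summing over blocks shows that $\max_k\epsilon_k(1+Y_k)$ is $O_p(1)$ overall and $O_p(e^{-\iota\sqrt L})$ on the bulk.

*Step 2: the extremes of $Y$.* Let $\mathsf O$ be a stationary $p$-dimensional Ornstein–Uhlenbeck process with covariance $e^{-|s|/2}I$. We use two known results.

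- Partial sums of i.i.d. centered vectors with identity covariance and finite fourth moments can be coupled with a Wiener process with error $o(k^{1/4})$ a.s. [Einmahl (1989)].
- With $\mathsf b(L)=2\log L+\frac p2\log\log L-\log\Gamma(p/2)$, where $\Gamma$ is Euler's function, $\ell\sup_{[0,L]}|\mathsf O|-\mathsf b(L)$ converges to the standard Gumbel law as $L\to\infty$ [Horváth (1993)].

By the first result, in computing distributions we may replace the maximum of $Y_k$ over $[k_1,k_2]$ by the supremum of $|\mathsf O|$ over $[\log k_1,\log k_2]$. The error is $O_p(k_1^{-1/4})$, which is $o_p(1/\ell)$ on the bulk.

By the second, on an interval of length $(y+o(1))L$ the variable $\ell\sup|\mathsf O|-\mathsf b(L)$ converges to a Gumbel variable plus $\log y$. On an interval of length $o(L)$ it tends to $-\infty$. Deleting a gap of length $\sqrt L$ and using the strong mixing of $\mathsf O$ shows that the suprema over adjacent intervals are asymptotically independent.

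Of two independent Gumbel variables shifted by $\log y$ and $\log(1-y)$, the first is the larger with probability $y$, independently of their maximum. It follows that, on the bulk, $\ell\max Y_k-\mathsf b(L)$ and the value of $L^{-1}\log(T/k)$ at the maximizer converge to independent Gumbel and uniform variables. This remains true after any uniformly $o_p(1/\ell)$ perturbation of $Y$. In particular, the bulk maximum is $\ell+o_p(1)$.

The rest of $[n,\bar\pi T]$ consists of two intervals of logarithmic length at most $\sqrt L$. There $\max Y_k\le\ell/\sqrt2+O_p(1)$.

*Step 3: the comparison.* Pass to a subsequence along which $|\theta|/\ell\to\vartheta\in[0,\infty]$ and, if $\vartheta>0$, $\theta/|\theta|$ converges. Fix a small $\pi_0>0$, and call $[\pi_0T,(1-\pi_0)T]$ the *middle*. The $O_p$ terms in (S.7) do not depend on $\pi_0$. We also have

$$H_{k_0k_0}=\mathscr H(\lambda_0,\lambda_0)+O_p(T^{-1/2}),$$

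by Lemma S.1 for the sample array and by $t_{k_0}=k_0/T$ for the grid array. The limit matrix is positive definite.

*Case $\vartheta=\infty$.* Here $\sqrt{Q_{k_0}}=m_T(1+o_p(1))$. Outside the middle, $\sqrt{Q_k}\le O_p(\sqrt{\pi_0}|\theta|)+O_p(\ell)$. For small $\pi_0$, the maximizer thus lies in the middle with probability close to one, and part (ii) applies. Since $P(C_T)\to1$, this proves the claim.

Now let $\vartheta<\infty$. On the bulks, (S.7) gives $\sqrt{Q_k}=\sigma_e^\circ Y_k+o_p(1/\ell)$. The maximum of $\sqrt{Q_k}$ over the two bulks is therefore $\bar\sigma\ell+o_p(1)$. At indices that are in neither a bulk nor the middle,

$$\sqrt{Q_k}\le\bar\sigma\ell/\sqrt2+O_p(\sqrt{\pi_0}\,\ell)+O_p(1).$$

For small $\pi_0$, these indices can be ignored with probability close to one.

The innovations of the two bulks are independent. By Lemma S.2(d), they are asymptotically independent of $\mathscr F$. If $\sigma_{e,0}\ne\sigma_{e,1-}$, the bulk with the larger volatility has the larger maximum with probability tending to one. If the two are equal, the comparison is in the limit between two independent Gumbel variables, and its outcome is independent of the locations. By Step 2, the maximizer over the two bulks is $\simeq E_T$.

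*Case $\vartheta=0$.* On the middle, $\sqrt{Q_k}=O_p(1+|\theta|)=o_p(\ell)$. The maximizer therefore lies in a bulk. Since $P(C_T)\to0$, this proves the claim.

*Case $0<\vartheta<\infty$.* Here $\delta\to0$ and $|\theta|\to\infty$. By (S.6), the maximum of $\sqrt{Q_k}$ over the middle is

$$\sqrt{Q_{k_0}}+o_p(1)=m_T-\theta'u_{k_0}/m_T+o_p(1).$$

Put $\Upsilon_T=m_T-\bar\sigma\ell$. The middle beats the bulks when

$$\Upsilon_T-\theta'u_{k_0}/m_T+o_p(1)>0.\tag{S.8}$$

The variable $\Upsilon_T$ is $\mathscr F$-measurable but depends on $T$, so stable convergence does not apply to it directly. However,

$$\{\Upsilon_T\le x\}=\{\bar\sigma\ell+x\ge0\}\cap\{m_T^2\le(\bar\sigma\ell+x)^2\}$$

is the event that the fixed random vector $(\mathscr H(\lambda_0,\lambda_0),\bar\sigma,\bar\sigma^2)$ lies in an intersection of two half-spaces. Such sets form a Vapnik–Chervonenkis class, so their indicators are totally bounded in $L^1(P)$. A diagonal argument over rational $x$ gives a further subsequence along which $\Upsilon_T$ converges in probability in $[-\infty,\infty]$.

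By Lemma S.2(a), $u_{k_0}$ converges stably to $\mathscr U(\lambda_0)$. Given $\mathscr F$ and the marks, this vector is nondegenerate Gaussian, so ties in (S.8) have limiting probability zero.

The innovations in the two bulks and near $k_0$ are mutually independent. By Lemma S.2(d), they are jointly asymptotically independent of $\mathscr F$ and $(S_{k_0},S_T)$. Hence the indicator of (S.8), the choice of bulk, and the three rescaled locations from Step 2 and (S.5) converge jointly and stably. Their limit is also that of the corresponding variables built from $(\mathbf 1_{C_T},E_T,J_\delta)$.

Finally, split $P(\tau_T\le x,G)$ according to which of the three regions wins. In each region the rescaling is monotone and the limiting location has no atoms. Pólya's theorem therefore gives convergence uniformly in $x$. ∎

### S.3.5 Proof of Theorem 4.1

Suppose the claim fails for some $G$. Then there is a sequence $(T,\delta,n)$ along which the supremum over $x$ stays away from zero. Pass to a subsequence on which $n/T$ converges, and on which either $\theta$ converges or $|\theta|\to\infty$.

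One part of Theorem 4.2 then applies to both $\widehat T_b$ and $T_b^*$, with the same right side. Thus $\widehat T_b\simeq T_b^*$, a contradiction. Assumption 2.3 is used only if $n/T\to0$. ∎

### S.3.6 Proof of Proposition 3.2

We have $\min(E_T,T-E_T)/T\overset P\to0$. Also $P(C_T)\to0$ along any subsequence on which $\theta$ is bounded, and $J_\delta=O_p(1\vee|\delta|^{-2})$. By Theorem 4.2(iii), consistency is therefore equivalent to $P(C_T)\to1$, and it then comes with the stated rate.

Given $\mathscr F$ and the marks, $\theta'\mathscr U(\lambda_0)/m_T$ is normal. Its absolute mean, its variance and its inverse variance are bounded by a finite random variable that does not depend on $\theta$. Hence $P(C_T)\to1$ if and only if $m_T-\bar\sigma\ell\overset P\to\infty$. ∎

## S.4 Proofs of the Results in Section 5

### S.4.1 Proof of Proposition 5.1

Condition on $\mathscr F$. A random walk with partial sums $s_i$ stays nonpositive with probability $\exp\{-\sum_ii^{-1}P(s_i>0)\}$ [Feller (1971), Section XII.7].

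Craig's (1991) formula states that $1-\Phi(y)=\pi^{-1}\int_0^{\pi/2}e^{-y^2/(2\sin^2x)}dx$ for $y\ge0$. Since $v_i\sim\chi_i^2$ for $i\ge1$,

$$P(\mathscr V_\delta(v_i)>0)=E\big[1-\Phi(\rho\sqrt{v_i}/2)\big]=\frac1\pi\int_0^{\pi/2}\Big(1+\frac{\rho^2}{4\sin^2x}\Big)^{-i/2}dx .$$

Sum the logarithmic series and multiply the probabilities for the two independent sides. ∎

### S.4.2 Proof of Proposition 5.2

Here $\mathscr H(s,t)=(s\wedge t-st)\Sigma_Z$, and $\mathscr U$ is $\sigma_e\sigma_Z$ times a standard Brownian bridge. In logit time, the standardized bridge is the process $\mathsf O$ of Section S.3.4. Hence

$$\mathscr Q_{\theta^0}/(2\sigma_e^2)=\tfrac12\big|\mathsf O(v)+e^{-|v|/2}\mu\big|^2,\qquad|\mu|=m .$$

Given $\mathsf O(0)$, the two halves of $\mathsf O(v)+e^{-|v|/2}\mu$ are independent Ornstein–Uhlenbeck processes started at $\mathsf O(0)+\mu$. The criterion thus consists of two conditionally independent diffusions with generator $yf''+(p/2-y)f'$. Their common starting point has density $\varphi_m$.

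This diffusion has speed density $\varphi_0$ and scale density $1/(y\varphi_0(y))$. Its increasing eigenfunction with eigenvalue $s$, regular at zero, is ${}_1F_1(s;p/2;\cdot)$. Its upward first-passage densities are therefore $\mathsf n$.

By Csáki, Földes and Salminen (1987), for a start at $x$, the maximum $y$ over $[0,v_+]$, its location $v$ and the terminal value $z$ have joint density

$$\mathsf n(v;x,y)\,\mathsf n(v_+-v;z,y)\,\frac{\varphi_0(z)}{y\varphi_0(y)},\qquad x\vee z<y .$$

Multiply by the probability $\int_{v_-}^\infty\mathsf n(s;x,y)ds$ that the other half stays below $y$, and integrate. This gives $f$.

For the last claim, let $\mathsf P_v$ be the semigroup of the diffusion killed at $y$. It is self-adjoint in $L^2((0,y),\varphi_0)$, and $\mathsf k(v,y)=-\partial_v\langle1,\mathsf P_v1\rangle$. By the spectral theorem, $\mathsf k(v,y)$ increases as $v\downarrow0$, and its limit is finite only if the constant $1$ lies in the form domain. It does not, because it does not vanish at $y$.

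First-passage densities are positive and continuous in time, so Fatou's lemma gives $f(v)\to\infty$ as $v\uparrow v_+$. The other end is symmetric. ∎

### S.4.3 Proof of Proposition 5.3

Let $\bar k$ be the point of $[k_0-l,k_0+l]$ nearest to $k$. Inflating the errors adds $(\bar sT^{1/4}-1)(S_{\bar k}-S_{k_0-l})$ to $S_k$. By Lemma S.1, this is uniformly $O_p(T^{1/4}\sqrt{l/T})=o_p(1)$.

Lemma S.3 therefore applies to the new array. It expresses $Q_k-Q_{k_0}$ as a term of the form (S.3) for the original array, plus

$$-2(\bar sT^{1/4}-1)\,T^{1/4}\delta^{0\prime}R'S_{\bar k}^\Delta+o_p(1).$$

Divide by $\sqrt l$. Since $l=o(|\delta|^{-2})$, (S.6) shows that the first term is bounded above by $o_p(1)$ everywhere and is $o_p(1)$ on the window.

By Lemma S.2(c)–(d), the second term at $k=k_0+\lfloor vl\rfloor$ converges to a positive random multiple of an independent two-sided Wiener process on $[-1,1]$, extended as a constant on each side. The maximizer of this process is a.s. unique and interior, and it has Lévy's arcsine law. ∎
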